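# Saddle points that attract gradient and proximal iterations for most linear perturbations

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — If $f$ has a Lipschitzian gradient, then for almost every $v$ all critical points of $f(x)-v\cdot x$ are nondegenerate. We show that this does not force the gradient method to find a local minimizer, even from a random starting point. Let $n\ge3$, and prescribe a constant step size, a bound $L>0$ and a ball. We construct a coercive function on $\mathbb R^n$ with $L$-Lipschitzian gradient such that, for all $v$ in the ball outside a set of prescribed small measure, the method converges to a nondegenerate saddle point from every starting point in the ball. The same holds for the proximal point method with fixed parameters, damped or not. Thus semialgebraicity cannot be dropped from the generic convergence theorem of Davis and Drusvyatskiy.

*Key words:* Nonsmooth analysis, generalized second derivatives, Lipschitzian manifolds, saddle points, proximal point method, Nikodym sets.

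## 1. INTRODUCTION

One purpose of second derivatives in optimization is to predict which critical points an algorithm can approach. Write $f_v(x)=f(x)-v\cdot x$ for the *tilt* of $f$ by $v$, and consider the gradient method
$$x_{k+1}=x_k-\eta\,(\nabla f(x_k)-v). \tag{1.1}$$
Suppose $f$ is $C^2$ with $L$-Lipschitzian gradient and $\eta<1/L$. The starting points that lead to a critical point with a negative Hessian eigenvalue then form a null set, by the work of Lee, Simchowitz, Jordan and Recht [7] and of Panageas and Piliouras [12]. With Sard's theorem this gives a generic convergence principle: for almost every $v$ and almost every $x_0$, the sequence (1.1), if bounded, converges to a local minimizer.

Davis and Drusvyatskiy [4] extended the principle to damped proximal methods for nonsmooth functions that are weakly convex and semialgebraic. Stochastic versions are due to Bianchi, Hachem and Schechtman [2] and to Davis, Drusvyatskiy and Jiang [5]. These results, and recent refinements such as [10] and [13], rely on $C^2$ structure around the saddle point, at least along an "active manifold". Without such structure a particular saddle point may attract an open set, but one expects that accident to disappear under a small tilt. Li [8] has an example for stochastic subgradient methods that survives tilting. Its limit is critical only in Clarke's sense, so the function is not weakly convex.

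Rockafellar's theory [14] gives good reason to think that semialgebraicity is unnecessary. The subdifferential graph of any convex or lower-$C^2$ function is a Lipschitzian manifold. Almost all its points are *smooth*, and at these points the function has a generalized quadratic second derivative. For almost every tilt, therefore, all critical points have such derivatives, and they are nondegenerate. What may be missing is the property that [14] calls *strict* smoothness. The question is whether this distinction matters to an algorithm when both the tilt and the starting point are random.

We show that it does. In any dimension $n\ge3$, and for any given constant step size, there is a function with Lipschitzian gradient for which (1.1) converges to a nondegenerate saddle point for most tilts in a given ball and all starting points in that ball (Theorem 5.2). The product $\eta L$ may be as small as desired. The same conclusion holds for the proximal point method. There is also one function which, for every rational step size and almost every tilt, has a nondegenerate saddle point attracting an open set.

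The step size, or a countable set of step sizes, is fixed before the function is chosen. We make no assertion about the gradient flow, step sizes drawn from a continuous distribution, methods with added noise, or dimension two.

The difficulty is that the limit points must fill a set of positive measure, and near almost every point the Hessian is close to a constant matrix outside a set of small density. Orbits can be steered only while they are in that sparse set. We make them return to it on schedule, much as a Nikodym set [11] is met by segments issuing from a great many points. On each return, the unstable component of the error is moved to another coordinate, and in due course it is absorbed by a strongly stable one.

Exchanging directions in this way is a classical means of altering Lyapunov exponents; see Millionshchikov [9] and Bochi [3]. Compressing a family of curves one digit at a time is familiar from Kakeya constructions such as Sawyer's [16]. The additional problem here is that the unknown tilt must be read, and the next return arranged, by the gradient of one fixed function.

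The plan is as follows. Section 2 records what strict smoothness does guarantee. Section 3 provides the linear algebra for exchanging directions, and Section 4 constructs the orbits. In Section 5 we fit a function to these orbits and prove that they attract.

## 2. SMOOTH AND STRICTLY SMOOTH SADDLE POINTS

Let $\nabla f$ be Lipschitzian. The graph of $\nabla f$ is smooth, or strictly smooth, over $p$ exactly when $\nabla f$ is differentiable, or strictly differentiable, at $p$ [14, Proposition 3.1]. We call a critical point $p$ of $f_v$ *nondegenerate* if $\nabla f$ has an invertible derivative there. That derivative is symmetric, and the number of its negative eigenvalues is the *index* of $p$. Such a point is a local minimizer if and only if its index is zero.

This setting includes proximal methods for nonsmooth functions. Let $\varphi$ be proper and lower semicontinuous with $\varphi+(\varrho/2)|\cdot|^2$ convex, and let $\tau>0$ satisfy $\tau\varrho<1$. The Moreau envelope
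$$f(z)=\min_x\{\varphi(x)+|x-z|^2/(2\tau)\}$$
has a Lipschitzian gradient, and $\operatorname{prox}_{\tau\varphi}=I-\tau\nabla f$; see [15]. The linear map $(x,v)\mapsto(x+\tau v,v)$ carries the graph of $\partial\varphi$ onto that of $\nabla f$, so it preserves both kinds of smoothness. For $0<\kappa\le1$, a sequence satisfies
$$x_{k+1}=(1-\kappa)x_k+\kappa\operatorname{prox}_{\tau\varphi_v}(x_k) \tag{2.1}$$
if and only if $x_k+\tau v$ satisfies (1.1) with $\eta=\kappa\tau$. This follows from $\operatorname{prox}_{\tau\varphi_v}(x)=\operatorname{prox}_{\tau\varphi}(x+\tau v)$.

The next facts are standard in substance, and we include them for comparison.

PROPOSITION 2.1. — *Let $\nabla f$ be $L$-Lipschitzian and $0<\eta<1/L$.*

*a) For almost every $v$, all critical points of $f_v$ are nondegenerate, and every bounded sequence (1.1) converges to one of them.*

*b) If $\nabla f$ is strictly differentiable almost everywhere, then for almost every $v$ and almost every $x_0$ the sequence (1.1), if bounded, converges to a local minimizer of $f_v$.*

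*Proof.* — By Rademacher's theorem and the area formula [6], the points where $\nabla f$ lacks an invertible derivative have a null image under $\nabla f$. For $v$ outside this image, the critical points are nondegenerate and hence isolated. The usual descent inequality shows that a bounded sequence (1.1) has $x_{k+1}-x_k\to0$. Its cluster set is then connected and consists of critical points. This proves (a).

In (b) we may also suppose that $\nabla f$ is strictly differentiable at each of the countably many critical points. Let $p$ be one of positive index. Split $\mathbb R^n=E^+\oplus E^-$ according to the eigenvalues of $\Lambda=I-\eta\nabla^2f(p)$. These are at least $1+4b$ on $E^+$, for some $b>0$, and lie in $(0,1)$ on $E^-$. On a small closed ball about $p$, the iteration map differs from $\Lambda$ by a $b$-Lipschitzian map.

Suppose two orbits stay in this ball and their initial difference $w$ has $|w^+|\ge|w^-|$. The inequality then persists, and $|w^+|$ grows by a factor of at least $1+2b$ per step. Hence $w=0$. The closed set of points whose orbits stay in the ball thus meets each translate of $E^+$ at most once, and so is null. Its iterated preimages are null because the iteration map is bi-Lipschitzian. □

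The hypothesis of (b) holds for $C^2$ functions and for semialgebraic functions with Lipschitzian gradient. We shall show that it cannot be omitted.

## 3. PRODUCTS OF SYMMETRIC MATRICES

Fix $n\ge3$ and $\varepsilon\in(0,1/2)$. A *word* of length $m$ is a sequence $P_0,\dots,P_{m-1}$ of symmetric $n\times n$ matrices with $\|P_i-I\|<\varepsilon$. It *realizes* the pair $(M,S)$ if the recursion $y_{i+1}=P_iy_i+u$ gives $y_m=My_0+Su$ for all $y_0$ and $u$. A word realizing $(M,S)$, followed by one realizing $(M',S')$, realizes $(M'M,\,M'S+S')$.

Every matrix of positive determinant is a product of positive definite matrices; see Ballantine [1]. We need to prescribe $S$ as well, and to bound the length.

PROPOSITION 3.1. — *If $\det M>0$, then every pair $(M,S)$ is realized by a word of length at most $C\log(2+\|S\|)$, where $C$ depends only on $n$, $\varepsilon$ and $M$.*

*Proof.* — Take a diagonal matrix $J$ with distinct entries such that $J$ and $J^{-1}$ are within $\varepsilon$ of $I$. The product map on pairs of symmetric matrices has derivative $(X,Y)\mapsto XJ+Y$ at $(I,J)$, and this derivative is onto the space of all matrices. Every matrix near $I$ is therefore the product $PQJ^{-1}$ of a word that depends continuously on it. The group of matrices with positive determinant is connected. Consequently, for each $M_0$ in this group, the matrices $M'$ in some closed ball about $M_0$ are products of words of a fixed length depending continuously on $M'$. The same is true of their inverses.

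Take such a word for $M'^{-1}$, then $\ell$ copies of $I$, and then the word for $M'$. The result realizes $(I,\ell M'+Z(M'))$, with $Z$ continuous and independent of $\ell$. Brouwer's theorem, applied to $M'\mapsto M_0+(Y-Z(M'))/\ell$, shows that $(I,\ell M_0+Y)$ is realized in this way whenever $\|Y\|\le c\ell-C$. Here $c$ and $C$ are positive constants.

The diagonal matrices with entries $\pm1$ and determinant $1$ sum to zero. Using each of them as $M_0$ and concatenating, we realize every pair $(I,S)$ with length $O(1+\|S\|)$.

Next let $b=1+\varepsilon/2$. Take $\ell$ copies of $b^{-1}I$, a word realizing $(I,S')$, and $\ell$ copies of $bI$. This realizes $(I,S)$ with
$$S=b^\ell\Big(S'+\sum_{i=0}^{\ell-1}b^{-i}I\Big)+\sum_{i=0}^{\ell-1}b^iI .$$
If $b^\ell\ge\|S\|$, the required $S'$ is bounded independently of $S$. So $(I,S)$ is realized with logarithmic length. Finally, fix one word with product $M$, say realizing $(M,S_0)$, and follow it by a word realizing $(I,S-S_0)$. □

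We now choose the Hessian of the saddle points. Fix an index $\nu$ with $1\le\nu\le n-2$, and put $\theta=1/(8n)$. For small $\alpha>0$ let
$$\lambda=e^{-\alpha},\qquad \mu=e^{\alpha/\theta},\qquad \sigma=e^{-\sqrt\alpha},$$
$$\Lambda=\operatorname{diag}(\lambda,\mu,\dots,\mu,\sigma,\dots,\sigma),\qquad A=I-\Lambda,$$
where $\mu$ occurs $\nu$ times. Then $A$ has exactly $\nu$ negative eigenvalues, $\|A\|<\varepsilon$ and $\|A^{-1}\|\le2/\alpha$.

Define $M$ by $Me_i=e_{i-1}$ for $i\ge2$ and $Me_1=\pm e_n$, with the sign that makes $\det M=1$. Each basis vector passes once through every coordinate in $n$ applications of $M$, so
$$(M\Lambda^T)^n=\pm(\det\Lambda)^T I\qquad(T=1,2,\dots). \tag{3.1}$$
By Proposition 3.1 there is a word $P_0,\dots,P_{m-1}$, with $m=O(\log(1/\alpha))$, that realizes
$$\big(M,\ (I-M)A^{-1}\big). \tag{3.2}$$
When $u=A\pi$, this word sends $\pi+w$ to $\pi+Mw$. It thus permutes the coordinates around $\pi$ without depending on $\pi$.

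Put
$$a=nm+1,\qquad \gamma=\theta/(6an),$$
and let $r$ be the least integer with $2^r\gamma\ge2n+4$. Since $2^r=O(\log(1/\alpha))$, we can fix $\alpha$ so small that
$$\theta/\sqrt\alpha\ \ge\ n+2^r. \tag{3.3}$$
All these choices remain fixed from now on.

## 4. A NIKODYM FAMILY OF ORBITS

We shall modify the function $\frac12x\cdot Ax$ on a family of disjoint balls. For the tilt $v=Ap$ and step size $1$, the unmodified iteration is $x\mapsto\Lambda x+Ap$. In this section we specify, for each $p$ in a Cantor set, the orbit that the modified iteration is to have.

The orbit proceeds in stages. During stage $j$, an offset along the slow direction $e_1$ brings it into small balls at prescribed times. At one of these times it receives a very small push along the unstable direction $e_2$, which depends on the next digit of $p$. The linear iteration amplifies this push. The word (3.2) then turns it into the offset along $e_1$ needed for stage $j+1$.

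Let $T_0$ be a large integer, and put
$$T_j=2^jT_0,\qquad h_j=\lambda^{T_j/\theta},\qquad g_j=h_j^{1+\theta/2},\qquad Q_j=[-h_j/2,h_j/2]^n .$$
By the definitions and (3.3),
$$h_{j+1}=h_j^2,\qquad \lambda^{T_j}=h_j^\theta,\qquad \mu^{T_j}=h_j^{-1},\qquad (\det\Lambda)^{T_j}\le h_{j+r}. \tag{4.1}$$
Constants $C$ may depend on the choices in §3, but not on $j$ or $T_0$. We take $T_0$ so large that the positive powers of $h_j$ occurring below absorb such constants, and factors $T_j$, for all $j$ at once.

**The schedule.** A *block of order $j$* is a run of $T_j+m$ steps $k$. To these steps we assign matrices $H_k$, equal to $\Lambda$ on the first $T_j$ steps and to $P_0,\dots,P_{m-1}$ on the rest. Put
$$s_j=nT_j+n(j+1)m\le2nT_j .$$
Fill $[0,s_0)$ with $n$ blocks of order $0$, and fill each $[s_j,s_{j+1})$ with $n$ blocks of order $j$. *Stage* $0$ is $[0,s_1)$, and stage $j\ge1$ is $[s_j,s_{j+1})$.

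Let $k_j^*$ be the first step of the last block of stage $j$. A step is *active* if it belongs to one of the words or equals some $k_j^*$; otherwise it is *free*. Each stage $j\ge1$ has exactly $a$ active steps, and they are all at least $s_j+T_j$.

Define $W_0=I$ and $W_{k+1}=H_kW_k+A$. By (3.2), $W_k=I$ except strictly inside the words, where it takes finitely many fixed values. Put $\rho=n\max_k\|W_k\|$ and
$$\rho_j=\rho h_j,\quad \Delta_j=h_j^{1-\gamma}\quad(j\ge1),\qquad\qquad \rho_0=h_0^{-n},\quad \Delta_0=10\rho_0 .$$
The balls of stage $j$ will have radius $2\rho_j$. The number $\Delta_j\ge10\rho_j$ will be the clearance from their centers at other times.

**The digits.** Fix an integer $D\ge10\rho/(1-\lambda)$. For $j\ge1$ let
$$q_j=\lfloor h_j^{-\theta/(3a)}\rfloor,\qquad N_j=(Dq_j)^a\le Ch_j^{-\theta/3}.$$
Consider the points $c\in h_j\mathbb Z^n$ with $|c|_\infty\le h_{j-1}/2-g_{j-1}$. Cut each row parallel to $e_1$ into segments of $N_j$ consecutive points, discarding a remainder of fewer than $N_j$ points. Let $\Gamma_j$ be the set of points retained.

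Every integer in $[0,N_j)$ can be written uniquely as $\sum_{i=1}^a(u_i+Dd_i)(Dq_j)^{i-1}$, with $0\le u_i<D$ and $0\le d_i<q_j$. Fixing the $u_i$ therefore partitions each segment into *packets*
$$\Pi=\Big\{c^0+h_je_1\sum_{i=1}^a d_i\omega_i:\ 0\le d_i<q_j\Big\},\qquad \omega_i=D(Dq_j)^{i-1}. \tag{4.2}$$

Let $K_0$ be the compact set of sums $p=\sum_{j\ge1}c_j$ with $c_j\in\Gamma_j$. The *digits* $c_j=c_j(p)$ are determined by $p$. Write $\pi_j=\sum_{i>j}c_i$. This series and all its partial sums have maximum norm at most
$$(h_j-g_j)/2. \tag{4.3}$$
The cubes $c+Q_j$, $c\in\Gamma_j$, have disjoint interiors and fill all but a fraction $Ch_{j-1}^{\theta/2}$ of $Q_{j-1}$. Hence
$$\operatorname{meas}K_0/\operatorname{meas}Q_0\to1\quad\text{as }T_0\to\infty. \tag{4.4}$$

**The offsets.** Let $k_1<\dots<k_a$ be the active steps of stage $j\ge1$, and put $B_j=\lambda^{-s_{j+1}}h_j^{1-\theta}$. To each packet $\Pi\subset\Gamma_j$ assign a number $\beta_\Pi\in[0,B_j]$, to be chosen later. For $c\in\Pi$, written as in (4.2), put
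$$t_j(c)=\beta_\Pi-h_j\sum_{i=1}^a\lambda^{-k_i}d_i\omega_i . \tag{4.5}$$
Both terms lie in $[0,B_j]$, so $|t_j(c)|\le B_j$. We abbreviate $t_j(c_j(p))$ to $t_j$, and we set $t_0=20\rho_0\lambda^{-s_1}/(1-\lambda)$.

For $j\ge1$ define vectors $z_{j,k}$ by the following rules:

- $z_{j,k}=0$ for $k\le k^*_{j-1}$;
- $z_{j,k}=\mu^{1-T_{j-1}}\lambda^{s_j}e_2$ for $k=k_{j-1}^*+1$;
- $z_{j,k+1}=H_kz_{j,k}$ for $k^*_{j-1}<k<s_j$;
- $z_{j,k}=\lambda^ke_1$ for $k\ge s_j$.

The last two rules agree at $k=s_j$ because $Me_2=e_1$. We have $|z_{j,k}|\le C\lambda^{s_j}$ and $\lambda^{s_j}B_j\le Ch_j^{1-\theta-1/8}$. Together with (4.1), this gives
$$B_j|z_{j,k}|\le h_j^{3/4}\ \text{ for all }k,\qquad \lambda^kB_j\le h_j^{1+\theta}\ \text{ for }k\ge s_{j+1}+T_{j+1}. \tag{4.6}$$

For $p\in K_0$ and $k$ in stage $j$, define the *center* $\xi_k$ and the *reference orbit* $X_k$ by
$$\xi_k(p)=\sum_{i=1}^jc_i+\lambda^k\sum_{i=0}^jt_ie_1,\qquad X_k(p)=\xi_k(p)+W_k\pi_j+t_{j+1}z_{j+1,k}. \tag{4.7}$$
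Also put $X_\infty(p)=p$, $z_{j,\infty}=0$ and
$$u_j(c)=\mu^{1-T_j}\lambda^{s_{j+1}}t_{j+1}(c)\qquad(c\in\Gamma_{j+1}).$$
Since $\Lambda\xi_k+A(p-\pi_j)=\sum_{i\le j}c_i+\lambda^{k+1}\sum_{i\le j}t_ie_1$, the recursions for $W$ and $z$ yield
$$X_{k+1}=\Lambda X_k+Ap+(H_k-\Lambda)(X_k-\xi_k)+
\begin{cases}u_j(c_{j+1})e_2&\text{if }k=k_j^*,\\0&\text{otherwise.}\end{cases} \tag{4.8}$$
This holds at the last step of a stage too, because $W_{s_{j+1}}=I$ and $\pi_j=c_{j+1}+\pi_{j+1}$.

For $k$ in stage $j$ we have
$$|X_k-\xi_k|\le\rho_j/2,\qquad |X_k-p|\le2t_0\lambda^k,\qquad 2t_0\le h_0^{-n-1}. \tag{4.9}$$
The first bound follows from (4.3) and (4.6). For the second, note that $|t_i|\le\lambda^{-s_i}h_i^{3/4}\le h_i^{1/2}$ for $i\ge1$, while
$$|X_k-\xi_k-\pi_j|\le Ch_j\le h_j^{1/2}\le\lambda^k .$$
The third follows from $\lambda^{-s_1}\le h_0^{-1/2}$.

When discussing stage $j\ge1$, we call $(c_1,\dots,c_{j-1})$ the *prefix* of $p$. The *position* of the prefix at step $l$ is $\xi_l-c_j-\lambda^lt_je_1$.

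PROPOSITION 4.1. — *Let $l$ be an active step of stage $j\ge1$. The following hold for every choice of the numbers $\beta_\Pi$.*

*a) Centers $\xi_l$ with different prefixes are more than $4\rho_j$ apart. The positions of different prefixes are at least $h_{j-1}/2$ apart.*

*b) If the prefix is fixed and $c_j$ ranges over one packet, then $\xi_l$ takes only $q_j^{a-1}$ values, and these are more than $4\rho_j$ apart.*

*Proof.* — In (a), let $i<j$ be the first index at which the digits differ. By (4.6), the offsets $\lambda^lt_{i'}$ with $i\le i'\le j$ have total size at most
$$h_i^{1+\theta}+2h_{i+1}^{3/4}\le g_i/4 .$$
With (4.3), this shows that both distances in question are at least
$$h_i-(h_i-g_i)-g_i/2=g_i/2 .$$
That exceeds $4\rho_j$, and it exceeds $h_{j-1}$ when $i<j-1$. When $i=j-1$, the positions are at least $h_i-2h_i^{1+\theta}\ge h_i/2$ apart.

In (b), let $l=k_o$. By (4.5), the center is a constant vector plus
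$$h_je_1\sum_i b_id_i\omega_i,\qquad b_i=1-\lambda^{k_o-k_i}.$$
Since $b_o=0$, it does not depend on $d_o$. Take two strings $(d_i)$ that differ at some index other than $o$, and let $i$ be the largest such index. Then $|b_i|\ge1-\lambda$. For $i'<i$ we have
$$|b_{i'}|\le\max\{1,|b_i|\}\le|b_i|/(1-\lambda).$$
Also $\sum_{i'<i}q_j\omega_{i'}\le2\omega_i/D$. The two centers therefore differ by at least
$$h_j|b_i|\omega_i\Big(1-\frac2{D(1-\lambda)}\Big)\ge\frac{(1-\lambda)Dh_j}{2}\ge5\rho_j .\qquad\square$$

Part (b) says that the centers occupy only a fraction $1/q_j$ of the available places. This leaves room for most orbits to avoid the balls that are not meant for them.

PROPOSITION 4.2. — *Let $\delta>0$. For large $T_0$ there are numbers $\beta_\Pi$ and a compact set $K\subset K_0$, with $\operatorname{meas}K\ge(1-\delta)\operatorname{meas}Q_0$, having the following property. If $p\in K$, $p'\in K_0$, $0\le k\le\infty$, and $l$ is an active step of stage $j\ge0$, then*
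$$|X_k(p)-\xi_l(p')|\ge\Delta_j, \tag{4.10}$$
*except possibly when $k=l$ and either $j=0$ or the digits $c_j(p)$, $c_j(p')$ lie in the same packet. Moreover, the distance in (4.10) is at least $\Delta_0$ whenever $k\ne l$ and $\min\{k,l\}<s_1$.*

*Proof.* — Both $X_k$ and $\xi_k$ are within distance $1$ of $\lambda^kt_0e_1$. If $k\ne l$ and $\min\{k,l\}<s_1$, then $|\lambda^k-\lambda^l|t_0\ge20\rho_0$. This proves the last assertion and disposes of $j=0$.

Choose the $\beta_\Pi$ independently and uniformly in their intervals. Fix $p\in K_0$, $j\ge1$, $k$ and $l$. Let $\Pi$ be the packet containing $c_j(p)$, and put
$$b=\lambda^lB_j\ge h_j^{1-\theta}\ge\max\{N_jh_j,\Delta_j\}.$$
We bound the probability that some center $\xi_l(p')$, not covered by the exception, comes within $2\Delta_j$ of $X_k(p)$.

Condition on the variables of all stages other than $j$. This fixes the positions of the prefixes. Every center lies within $Ch_{j-1}$ of the position of its prefix. The point $X_k(p)$ now depends only on $\beta_\Pi$, and by (4.6) it moves by at most $h_j^{3/4}\le h_{j-1}$. By Proposition 4.1(a), at most $C$ prefixes can contribute. We treat them one at a time.

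*Packets other than $\Pi$.* Condition also on $\beta_\Pi$. All the packets that can produce a center within $2\Delta_j$ of $X_k(p)$ lie in one box, of length $Cb$ along $e_1$ and width $4\Delta_j$ in the other directions. Their number is therefore at most
$$C\,(b/h_j)(\Delta_j/h_j)^{n-1}q_j^{-a}.$$
Each produces $q_j^{a-1}$ centers, and each center is uniformly distributed on a segment of length $b$. The probability that one of them comes within $2\Delta_j$ is thus at most
$$C(\Delta_j/h_j)^n/q_j\le Ch_j^{\theta/(6a)}.$$

*The packet $\Pi$.* Here $k\ne l$, and there are at most $N_j$ centers. For each of them,
$$X_k(p)-\xi_l(p')=\text{constant}+\beta_\Pi(z_{j,k}-\lambda^le_1).$$
We claim that $|z_{j,k}-\lambda^le_1|\ge(1-\lambda)\lambda^l$. This is clear if $z_{j,k}$ is a multiple of $e_2$ or equals $\lambda^ke_1$. Otherwise $k$ lies in the last word of stage $j-1$. In that case
$$|z_{j,k}|\ge(1+\varepsilon)^{-m}\lambda^{s_j}\ge2\lambda^l,$$
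since $l\ge s_j+T_j$, and the claim again follows. The probability contributed by $\Pi$ is therefore at most $CN_j\Delta_j/b\le Ch_j^{\theta/2}$.

It remains to sum over $k$, $l$ and $j$. If $k\ge(n+2)T_j/\theta$, then $|X_k(p)-p|\le h_j$ by (4.9). Clearance $2\Delta_j$ for $k=\infty$ therefore implies (4.10) for all these $k$. So only $CT_j$ pairs $(k,l)$ have to be considered for stage $j$. The probability that $p$ violates any required instance of (4.10) is at most
$$C\sum_{j\ge1}T_jh_j^{\theta/(6a)},$$
which tends to zero as $T_0\to\infty$.

Let $K$ consist of the points that violate none. The digits are locally constant on $K_0$, so the conditions are closed jointly in $p$ and the $\beta_\Pi$. In particular $K$ is compact. Fubini's theorem and (4.4) give a choice of the $\beta_\Pi$ for which $K$ has the required measure. □

## 5. ATTRACTING SADDLE POINTS

Fix $K$ and the $\beta_\Pi$ as in Proposition 4.2.

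PROPOSITION 5.1. — *There is a compactly supported function $G$, whose gradient is $C_0\varepsilon$-Lipschitzian for an absolute constant $C_0$, such that the following hold for every $p\in K$.*

*a) $\nabla G(p+y)=O(|y|^{1+\gamma})$ as $y\to0$.*

*b) If $|x_0-t_0e_1|\le h_0$, then the sequence*
$$x_{k+1}=\Lambda x_k+Ap-\nabla G(x_k) \tag{5.1}$$
*satisfies $|x_k-p|\le C_1\lambda^k$, where $C_1$ is independent of $p$, $x_0$ and $k$.*

*Proof.* — A *site* is a pair $(k,\xi)$ with $k$ active and $\xi=\xi_k(p)$ for some $p\in K$. To a site of stage $j$ attach the closed ball of radius $2\rho_j$ about $\xi$. Each stage has finitely many sites.

Distinct sites have disjoint balls. To see this, let $(k,\xi_k(p))$ and $(l,\xi_l(p'))$ be distinct sites, of stages $i\ge j$ respectively. If the exception in Proposition 4.2 applies, then $j\ge1$, and Proposition 4.1 separates the centers by more than $4\rho_j$. Otherwise (4.9) and (4.10) separate them by at least $\Delta_j-\rho_i>4\rho_j$.

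Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. On the ball of a site $(k,\xi)$ of stage $j$ with $k\ne k_j^*$, define
$$G(\xi+y)=\tfrac12\,\chi(|y|/\rho_j)\;y\cdot(\Lambda-H_k)y. \tag{5.2}$$
Since $\|\Lambda-H_k\|\le2\varepsilon$, the Hessian of this function has norm at most $C_0\varepsilon$, with $C_0\ge1$ absolute.

For $k=k_j^*$, take a smooth function $\psi$ supported in the interior of $Q_{j+1}$ and equal to $1$ where $|y|_\infty\le h_{j+1}/2-g_{j+1}/4$. It can be chosen with derivatives of order $i\le2$ bounded by $Cg_{j+1}^{-i}$. Define
$$G(\xi+y)=-\sum_{c\in\Gamma_{j+1}}u_j(c)\,\big(e_2\cdot(y-c)\big)\,\psi(y-c). \tag{5.3}$$
The summands have disjoint supports within $Q_j$. By (4.1) and (4.6), $|u_j(c)|\le Ch_{j+1}^{5/4}$. The Hessian of (5.3) is therefore bounded by
$$Ch_{j+1}^{9/4}g_{j+1}^{-2}=Ch_{j+1}^{1/4-\theta}\le\varepsilon .$$

Formulas (5.2) and (5.3) depend only on the site, and not on which $p$ gives rise to it. Put $G=0$ outside the balls. On a ball of stage $j\ge1$ we have
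$$|\nabla G|\le Ch_j. \tag{5.4}$$
The functions obtained by keeping finitely many stages are smooth, have Hessians bounded by $C_0\varepsilon$, and converge to $G$ uniformly along with their gradients. So $\nabla G$ is $C_0\varepsilon$-Lipschitzian and vanishes outside the balls.

To prove (a), apply (4.10) with $k=\infty$. If $p+y$ lies in a ball of stage $j$, then $|y|\ge\Delta_j/2$. For small $y$ this forces $j\ge1$ and $h_j\le C|y|^{1+\gamma}$. Now use (5.4).

To prove (b), put $w_k=x_k-X_k(p)$. We first record how $w_k$ evolves in one step $k$ of stage $j$, on the assumption that
$$|w_k|\le\Delta_{j+r}/2. \tag{5.5}$$
Since $r\ge2$, this implies $|w_k|<g_{j+1}/4<\rho_j/2$.

Suppose $k$ is active and $k\ne k_j^*$. By (4.9), $x_k$ lies where the cutoff in (5.2) equals $1$. Comparing (5.1) with (4.8) gives $w_{k+1}=H_kw_k$.

Suppose $k=k_j^*$. Then $x_k-\xi_k=c_{j+1}+\pi_{j+1}+w_k$. By (4.3), this lies where $\psi(\,\cdot-c_{j+1})=1$. Hence $-\nabla G(x_k)=u_j(c_{j+1})e_2$, and again $w_{k+1}=H_kw_k$.

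Suppose $k$ is free. By (4.10) and (5.5), $x_k$ lies in no ball of stage at most $j+r$. It may lie in a ball of a later stage, where (5.4) applies.

In all three cases, (5.5) implies
$$|w_{k+1}-H_kw_k|\le Ch_{j+r+1}. \tag{5.6}$$

By (4.1), any product of consecutive matrices $H_k$ within $n$ blocks of order $j$ has norm at most $Ch_j^{-n}$. By (3.1) and (4.1), the product over all $n$ blocks has norm at most $h_{j+r}$. Put $E_j=h_{j+r}^{1-\gamma/2}$. We prove by induction that
$$|w_{s_j}|\le E_j. \tag{5.7}$$

Initially $|w_0|\le nh_0$. On $[0,s_0)$ the relation $w_{k+1}=H_kw_k$ holds exactly as long as $|w_k|\le\rho_0/2$. For active steps this follows from (5.2), since $k_0^*\ge s_0$. For free steps it follows from the last assertion of Proposition 4.2. The bound on products then keeps $|w_k|\le Ch_0^{1-n}\le\rho_0/2$ throughout. Hence $|w_{s_0}|\le nh_0h_r\le E_0$.

Assume (5.7) for some $j$. As long as (5.5) has held at the preceding steps of $[s_j,s_{j+1})$, summing (5.6) gives
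$$|w_k|\le Ch_j^{-n}(E_j+T_jh_{j+r+1})\le h_j^{-n-1}E_j .$$
The choice of $r$ ensures that
$$\Delta_{j+r}/E_j=h_j^{-2^r\gamma/2}\ge h_j^{-n-2}.$$
So (5.5) holds on the whole interval. Using the bound for the full product, we obtain
$$|w_{s_{j+1}}|\le h_{j+r}E_j+CT_jh_j^{-n}h_{j+r+1}.$$
The first term is at most $E_j^2/2=E_{j+1}/2$. The second is also at most $E_{j+1}/2$, because $h_{j+r+1}\le h_j^{2n+4}E_{j+1}$. This proves (5.7).

It follows that $|w_k|\le\Delta_{j+r}\le h_j\le\lambda^k$ for $s_j\le k<s_{j+1}$. Together with (4.9) and the bound on $[0,s_0)$, this proves (b). □

We come to the main result. Write $\mathbb B_R$ for the closed ball of radius $R$ about the origin.

THEOREM 5.2. — *Let $n\ge3$ and $1\le\nu\le n-2$, and let $\eta,L,R,\delta$ be positive. There are a function $f:\mathbb R^n\to\mathbb R$ and a compact set $V\subset\mathbb B_R$ with the following properties.*

*a) $\nabla f$ is $L$-Lipschitzian, and $f(x)/|x|\to\infty$ as $|x|\to\infty$.*

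*b) $\operatorname{meas}(\mathbb B_R\setminus V)<\delta$.*

*c) For every $v\in V$, the function $f_v$ has a nondegenerate critical point of index $\nu$ to which the sequence (1.1) converges, at a linear rate, for every $x_0\in\mathbb B_R$.*

*Proof.* — Choose $\varepsilon<1/2$ with $(C_0+3)\varepsilon\le\eta L$, and carry out the construction above. Let $U$ be a closed ball whose interior contains $K$ and all the sequences in Proposition 5.1(b). Put
$$F(x)=\tfrac12x\cdot Ax+G(x)+\varepsilon\operatorname{dist}(x,U)^2 .$$
Then $\nabla F$ is $\eta L$-Lipschitzian. Since $\|A\|<\varepsilon$ and $G$ has compact support, $F$ grows quadratically at infinity. Inside $U$, the gradient method with step $1$ for the tilt of $F$ by $Ap$ is (5.1). By Proposition 5.1(a), each $p\in K$ is a critical point of this tilt, and $\nabla F$ has derivative $A$ there.

Now put $R'=\max\{R,\,2\eta R\|A^{-1}\|\}$ and $s=h_0/R'$, and define
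$$f(x)=\eta^{-1}s^{-2}F(t_0e_1+sx),\qquad V=\mathbb B_R\cap(s\eta)^{-1}AK .$$
Property (a) is immediate. The change of variables $x\mapsto t_0e_1+sx$ turns (1.1) into the gradient method with step $1$ for the tilt of $F$ by $s\eta v$. It also carries $\mathbb B_R$ into the ball of starting points in Proposition 5.1(b). This proves (c).

Finally, $s\eta A^{-1}\mathbb B_R\subset Q_0$, so
$$\operatorname{meas}(\mathbb B_R\setminus V)\le|\det A|\,(R'/\eta)^n\,\frac{\operatorname{meas}(Q_0\setminus K)}{\operatorname{meas}Q_0}.$$
Neither $A$ nor $R'$ depends on $T_0$. By Proposition 4.2, the right side can therefore be made smaller than $\delta$. □

In particular, fix a step size and any joint probability distribution of $(v,x_0)$ for which $v$ has a density. There is then a coercive function with $L$-Lipschitzian gradient on which the gradient method converges to a nondegenerate saddle point with probability as close to $1$ as desired.

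COROLLARY 5.3. — *For any prescribed $\tau>0$ and $\kappa\in(0,1]$, Theorem 5.2 remains true with a function $\varphi$ in place of $f$ and the proximal method (2.1) in place of (1.1). The function $\varphi$ is lower-$C^2$, and its proximal subproblems are strongly convex.*

*Proof.* — Take $f$ from Theorem 5.2 with step $\kappa\tau$, Lipschitz bound $L'=\min\{L/2,\,1/(4\tau)\}$ and radius $(1+\tau)R$. Then intersect $V$ with $\mathbb B_R$. The function $\Psi=\frac12|\cdot|^2-\tau f$ is strongly convex. Put
$$\varphi=\tau^{-1}\big(\Psi^*-\tfrac12|\cdot|^2\big).$$
Its Moreau envelope is $f$, so $\varphi\ge f$, and
$$\nabla\varphi(z-\tau\nabla f(z))=\nabla f(z).$$
Hence $\nabla\varphi$ is $2L'$-Lipschitzian. This gives (a) and the last assertion.

By the correspondence in §2, the sequence (2.1) converges to $p-\tau v$, where $p$ is the saddle point of $f_v$. If $H=\nabla^2f(p)$, then $\nabla\varphi$ has derivative $H(I-\tau H)^{-1}$ at this limit. That matrix is invertible and has exactly $\nu$ negative eigenvalues. □

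If the attracted set is allowed to depend on the tilt, the exceptional tilts can be reduced to a null set.

COROLLARY 5.4. — *For each $n\ge3$ there is a function $f$ on $\mathbb R^n$, with $1$-Lipschitzian gradient, that has the following property. For every rational $\eta>0$ and almost every $v\in\mathbb R^n$, the sequence (1.1) converges to a nondegenerate critical point of $f_v$ of index $1$ for all $x_0$ in some nonempty open set.*

*Proof.* — For each rational $\eta>0$ and each integer $R\ge1$, take $f_{\eta,R}$ and $V_{\eta,R}$ from Theorem 5.2, with $\nu=1$, $\delta=1/R$ and a small absolute constant $L$. Multiply $f_{\eta,R}$ by $\chi(|x|/S)$. Choose $S$ so large that the function is unchanged near all the orbits and limits in the theorem.

As $S\to\infty$, the gradient of the product has Lipschitz constant at most $C'L+o(1)$, with $C'$ absolute. We may therefore assume that this constant is at most $1$. Translate these countably many functions so that their supports lie in disjoint balls forming a locally finite family, and let $f$ be their sum. Translation does not affect the tilts. For each $\eta$, the union of the sets $V_{\eta,R}$ has full measure in $\mathbb R^n$. □

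Thus smoothness almost everywhere, which holds automatically, gives the generic nondegeneracy in Proposition 2.1(a). It cannot replace strict smoothness in Proposition 2.1(b).
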